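# Beyond One Sample per Bidder: Market Concentration and the Cost of Learning Affiliated Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal auction for correlated values prices each advertiser from the bids of all the others, so its prior has about $n^2$ parameters. We ask how many past auctions the platform must see, and find that the answer depends on how concentrated its revenue is. We work in the model of Sheng and Guo, with one slot and jointly normal values whose precision matrix is an M-matrix (affiliation), and we assume nonnegative means. Let $H$ be the Herfindahl index of the revenue shares in the optimal truthful auction. From $N$ independent bid profiles, a convex fit gives an exactly truthful auction whose expected fractional revenue loss is, up to logarithmic factors, at most
$$\min\{1,\ n/N,\ \sqrt{nH/N}\}.$$
No sparsity or conditioning assumption is needed, and the fit is not told $H$. We prove a matching minimax lower bound, up to logarithmic factors, at every level of concentration from a constant times $1/n$ to $1$. A balanced market can therefore be priced to within $\varepsilon$ from $\mathrm{polylog}(n/\varepsilon)/\varepsilon^2$ auctions. If correlations are only required to be nonnegative, a balanced market can need a number of auctions nearly linear in $n$, already at inverse-polylogarithmic $\varepsilon$.

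**Keywords:** optimal auction design; affiliation; M-matrix priors; sample complexity; market concentration

## 1 Introduction

Consider a platform that opens a sponsored slot for a new kind of conversation. Many advertisers compete for it, and their values move together. Sheng and Guo [17] give the optimal truthful auction for this market when values are normal and affiliated. Their auction, AffMyerson, predicts each advertiser's value from the rivals' bids and charges accordingly. It stays truthful when the predictions are wrong, but it earns its revenue only when they are good, and each prediction is a regression on $n-1$ other bids. The platform may well have fewer past auctions than advertisers. Can it still price the slot?

**What the platform has to learn.** With so few samples, some of the regressions cannot be learned. An advertiser's value may be revealed by many rivals, each only faintly. Affiliation, however, limits how many advertisers can be in this position. We give each bidder a number $d_i$ that bounds the difficulty of its regression, and the sign condition on the precision matrix forces $\sum_i d_i\le 2n$. We also show that an error about a bidder costs revenue only in proportion to that bidder's revenue share $\pi_i$. The loss is then controlled by
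$$\sum_i\pi_i\sqrt{d_i/N}\ \le\ \sqrt{2nH/N},\qquad H=\sum_i\pi_i^2 .$$
The index $H$ is the standard measure of market concentration. Our lower bound shows that its appearance here is unavoidable.

**Contributions.** Items 1–3 assume affiliated normal values with nonnegative means.

1. **The minimax rate.** Over markets with $H\le h$, losing at most a fraction $\varepsilon$ of the optimal revenue takes $\tilde\Theta(\min\{n/\varepsilon,\ nh/\varepsilon^2\})$ samples, where the tilde hides logarithms (Theorems 3 and 4). The lower bound requires $h\ge C_0/n$ and $\varepsilon<c/\log^5(2/h)$, for absolute constants $C_0$ and $c$.
2. **Revenue loss is quadratic and weighted by share.** Up to logarithms, a fitted auction loses the share-weighted *squared* error of its conditional moments (Theorem 1).
3. **A fit for dense priors.** One convex program per bidder learns that bidder's conditional law at a rate set by $d_i$, however dense or ill-conditioned the prior is (Theorem 2).
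4. **Nonnegative correlation is not enough.** Without affiliation, balanced normal markets with nonnegative correlations need $\tilde\Omega(n/\varepsilon)$ samples for $\varepsilon<c/\log^5(2n)$ (Theorem 5). At $\varepsilon=\log^{-6}n$ this is $n/\mathrm{polylog}\,n$ samples, against $\mathrm{polylog}\,n$ with affiliation.

## 2 Related Work

**Optimal auctions and learned priors.** The auction goes back to Myerson [15] and, for correlated values, to Roughgarden and Talgam-Cohen [16]. Sheng and Guo [17] bound the effect of prior error on revenue to first order, assuming bounded support. Their Appendix S6 suggests a loss of order $\sqrt{\mathrm{KL}}$ as a heuristic and leaves the link from sample size to revenue unproved. When the truth is in their family, Corollary 1 gives a loss nearly linear in KL.

Cole and Roughgarden [6] began the study of sample complexity. For independent bidders with monotone hazard rates, Guo, Huang and Zhang [10] show that $\tilde O(n/\varepsilon^2)$ samples suffice. That class is nonparametric and independent, so it neither contains ours nor is contained in it. Fu et al. [9] treat correlated buyers whose prior lies in a known finite family. To our knowledge, no earlier bound for correlated bidders depends on revenue concentration.

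Quadratic loss for plug-in rules is familiar from classification under a margin condition [1] and from parametric pricing [12]. In our setting the margin condition follows from affiliation. The factor $e$ in Lemma S1(b) comes from the usual comparison of welfare and revenue under a monotone hazard rate [7].

**Estimating M-matrices.** Soloff, Guntuboyina and Jordan [18] obtain the rate $\sqrt{\log n/N}$ for the constrained maximum-likelihood fit without sparsity. Their loss is averaged over coordinates, and their bound grows as the largest correlation approaches one. Kelner et al. [13] use effective resistances to remove condition numbers, and obtain squared error $\sqrt{d\log n/N}$ for a regression with $d$ nonzero coefficients. For M-matrices, Theorem 2 replaces $d$ by a weighted degree that is at most $d+1$ and averages at most $2$, even on the complete graph.

Lemma 1 builds on the factorization of M-matrices into two-coordinate pieces [3] and on the trace identity behind Foster's theorem on effective resistances. Our estimator combines the square-root lasso [2] with a latent group norm [11]. Our lower bound perturbs a block of the precision matrix, as in [5, 18], and uses Assouad's method.

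## 3 Model and Preliminaries

### 3.1 Environment

There are $n\ge2$ bidders and one slot. Bidder $i$ has private value $s_i$. An auction is *truthful* if it is dominant-strategy incentive compatible, ex-post individually rational, and never pays a bidder. It may randomize. We write $x_i$ and $p_i$ for its allocation and payment, and $\mathrm{OPT}$ for the supremum of expected revenue over truthful auctions. The *regret* of an auction is $\mathrm{Reg}=1-\mathrm{Rev}/\mathrm{OPT}$.

A *learner* sees $N\ge3$ independent value profiles and outputs a truthful auction. Throughout, $L=\log(nN)$, $x^+=\max\{x,0\}$, and $c,C$ are positive absolute constants that may change between lines.

**Assumption 1 (Affiliated normal values).** $s\sim\mathcal N(\mu,\Sigma)$ with $\mu\ge0$ and $\Sigma\succ0$, and $Q=\Sigma^{-1}$ satisfies $Q_{ij}\le0$ for $i\ne j$.

This is the normal family of [17] at a fixed conversation. Their network also outputs positive means.

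### 3.2 Conditional Virtual Values and Revenue Shares

Given $s_{-i}$, the value $s_i$ is normal with standard deviation and mean
$$\sigma_i=Q_{ii}^{-1/2},\qquad m_i=\mu_i-\sum_{j\ne i}\frac{Q_{ij}}{Q_{ii}}(s_j-\mu_j).$$
Let $R(z)=(1-\Phi(z))/\phi(z)=\int_0^\infty e^{-zx-x^2/2}dx$ be the Mills ratio. It is decreasing and satisfies $|R'(z)|/R(z)\le1+|z|$. Define
$$z_i=\frac{s_i-m_i}{\sigma_i},\qquad r_i=\sigma_iR(z_i),\qquad \psi_i=s_i-r_i .$$
Under any normal prior, the envelope formula and Fubini's theorem give, for every truthful auction,
$$\mathbb E[p_i\mid s_{-i}]=\mathbb E[x_i\psi_i\mid s_{-i}].\tag{1}$$
Under Assumption 1, $\psi_i$ increases in $s_i$ and is nonincreasing in each rival's bid. The highest nonnegative $\psi_i$ then wins in the optimal auction, and $\mathrm{OPT}=\mathbb E\max_i\psi_i^+$ [17, Appendices S1–S3].

**Definition 1 (Concentration).** For a normal prior, let $i^*$ be the first index that maximizes $\psi_i$, and set
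$$\pi_i=\frac{\mathbb E[\psi_i^+\mathbf 1\{i=i^*\}]}{\mathbb E\max_j\psi_j^+},\qquad H=\sum_i\pi_i^2\in[1/n,1].$$

Under Assumption 1, identity (1) shows that $\pi_i$ is the fraction of optimal revenue that bidder $i$ pays. The rate in our theorems is
$$\rho(h)=\min\{1,\ n/N,\ \sqrt{nh/N}\}.$$

## 4 The RowMyerson Mechanism

### 4.1 Plug-In Auctions

A *plug-in auction* is specified by numbers $\hat\sigma_i>0$ and affine functions $\hat m_i(s_{-i})$ with nonnegative slopes. It computes $\hat z_i,\hat r_i,\hat\psi_i$ from them as above. The highest nonnegative $\hat\psi_i$ wins, with ties broken by index, and pays its threshold bid.

Every plug-in auction is truthful, since raising a bid raises that bidder's score and weakly lowers the others. This is the argument of [17]. It does not require the $n$ conditional laws to come from one joint prior, so we may fit them separately.

### 4.2 Fitting One Row at a Time

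For a positive semidefinite matrix $A$, let $\|w\|_A=\sqrt{w^\top Aw}$. Define the *pair norm*
$$[w]_A=\min\Big\{\sum_{j<k}\|u^{jk}\|_A:\ \sum_{j<k}u^{jk}=w,\ \ \operatorname{supp}u^{jk}\subseteq\{j,k\}\Big\}.$$
It charges $w\cdot s$ for the cheapest way of writing it as a sum of two-bidder comparisons. Clearly $\|w\|_A\le[w]_A$, with equality when $w$ has at most two nonzero entries.

Let $\bar s$ and $S$ be the sample mean and the unbiased sample covariance. Let $\lambda=C_1\sqrt{L/N}$, where $C_1$ is a large absolute constant. For each bidder $i$, RowMyerson solves the second-order cone program
$$\min\big\{\|w\|_S+2\lambda[w]_S:\ w_i=1,\ w_j\le0\ \text{for }j\ne i\big\}.\tag{2}$$
Let $\hat w$ be the minimizer of least Euclidean norm, and let $\hat\sigma_i$ be the optimal value, which is almost surely positive. RowMyerson is the plug-in auction with these scales and with
$$\hat m_i=\bar s_i-\sum_{j\ne i}\hat w_j(s_j-\bar s_j).$$

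## 5 Theoretical Analysis

We first convert estimation error into revenue, then bound the estimation error, and finally show that no learner does much better.

### 5.1 Revenue Stability

Measure the error of a plug-in auction about bidder $i$ by
$$\delta_i^2=\frac{\mathbb E(\hat m_i-m_i)^2}{\sigma_i^2}+\Big(\frac{\hat\sigma_i}{\sigma_i}-1\Big)^2,$$
where the expectation is over a fresh profile.

**Theorem 1 (Share-weighted quadratic stability).** Under Assumption 1, every plug-in auction satisfies, for every $K\ge2$,
$$\mathrm{Reg}\le C\sum_i\pi_i\min\{1,K^4\delta_i^2\}+C\sqrt n\,e^{-K^2/16}.$$

Proof: Appendix S1. A badly estimated bidder may win auctions that it should lose. The theorem says that the damage is still only of the order of its share in the *optimal* auction.

**Corollary 1.** Let $P$ satisfy Assumption 1.

(i) If $\hat P$ is an affiliated normal prior and $D=\mathrm{KL}(P\|\hat P)\in(0,1/2]$, then AffMyerson run with $\hat P$ has regret at most $CD\log^2(n/D)$.

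(ii) For $\gamma\in(0,1/2]$, some plug-in auction with $O(n/\gamma^2)$ nonzero coefficients has regret at most $C\gamma^2\log^2(n/\gamma)$.

Proof: Appendix S1.

### 5.2 Few Bidders Are Hard to Learn

Let $w^i=Qe_i/Q_{ii}$, so that $w^i\cdot(s-\mu)=s_i-m_i$ and $\|w^i\|_\Sigma=\sigma_i$.

**Lemma 1 (Weighted degrees).** For every positive definite M-matrix $Q=\Sigma^{-1}$ there are numbers $d_i\in[1,n]$ with $\sum_id_i\le2n$ such that
$$[w^i]_\Sigma\le\sigma_i\sqrt{d_i}\quad\text{for all }i,\qquad [w]_\Sigma\le\sqrt n\,\|w\|_\Sigma\quad\text{for all }w.$$

*Proof.* The inverse of an M-matrix is entrywise nonnegative, so $u=\Sigma\mathbf 1$ is positive. Let $\mathcal V$ consist of the vectors
$$\sqrt{-Q_{jk}u_ju_k}\,\Big(\frac{e_j}{u_j}-\frac{e_k}{u_k}\Big)\ \ (j<k),\qquad \frac{e_j}{\sqrt{u_j}}\ \ (1\le j\le n).$$
Comparing entries and using $Qu=\mathbf 1$ gives $Q=\sum_{v\in\mathcal V}vv^\top$. Hence $\sum_v\|v\|_\Sigma^2=\operatorname{tr}(Q\Sigma)=n$.

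Put $d_i=\sum_{v:\,v_i\ne0}\|v\|_\Sigma^2$. Then $d_i\le n$ and $\sum_id_i\le2n$. Since $w^i=\sigma_i^2\sum_vv_i\,v$ and $\sum_vv_i^2=\sigma_i^{-2}$, Cauchy–Schwarz gives $[w^i]_\Sigma\le\sigma_i\sqrt{d_i}$. This also forces $d_i\ge1$.

Finally, $w=\sum_v(v^\top\Sigma w)\,v$ and $\sum_v(v^\top\Sigma w)^2=\|w\|_\Sigma^2$. Cauchy–Schwarz gives the second bound. ∎

Because $vv^\top\preceq Q$, each $\|v\|_\Sigma\le1$. So $d_i$ is also at most the number of nonzero entries in row $i$ of $Q$.

**Theorem 2 (Estimation error).** Under Assumption 1, with probability at least $1-2/N$, the fit (2) satisfies, for all $i$,
$$\min\{1,\delta_i^2\}\le C\min\Big\{\sqrt{\frac{d_iL}{N}},\ \frac{nL}{N}\Big\}.$$

Proof: Appendix S2.

### 5.3 The Minimax Rate

**Theorem 3 (Upper bound).** Under Assumption 1, RowMyerson has $\mathbb E\,\mathrm{Reg}\le CL^3\rho(H)$.

*Proof.* Apply Theorem 1 with $K^2=16L$, so that its last term is at most $C/N$. On the event of Theorem 2,
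$$\mathrm{Reg}\le CL^3\min\Big\{\frac{\sum_i\pi_i\sqrt{d_i}}{\sqrt N},\ \frac nN\Big\}+\frac CN .$$
By Cauchy–Schwarz and Lemma 1, $\sum_i\pi_i\sqrt{d_i}\le\sqrt{2nH}$. Regret never exceeds $1$, the event fails with probability at most $2/N$, and $1/N\le\rho(H)$. ∎

**Theorem 4 (Lower bound).** There is an absolute constant $C_0$ such that the following holds whenever $C_0/n\le h\le1$. For every learner there is a prior satisfying Assumption 1, with $H\le h$, on which
$$\mathbb E\,\mathrm{Reg}\ge\frac{c\,\rho(h)}{\log^5(2/h)}.$$

**Theorem 5 (Without affiliation).** For every learner there is a normal prior with mean zero, nonnegative correlations and $H\le C/n$ on which
$$\mathbb E\,\mathrm{Reg}\ge\frac{c\min\{1,n/N\}}{\log^5(2n)}.$$

Proofs: Appendix S3. In both constructions a group of leading bidders pays almost all the revenue, and the other bidders carry information about them. Positive definiteness of an M-matrix limits how many informants each leader can have. Without the sign condition, every informant can speak about every leader.

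### 5.4 Priors That Depend on the Conversation

Suppose that, given an embedding $\mathbf e\in\mathbb R^p$, values are $\mathcal N(A\mathbf e,Q^{-1})$ for a fixed M-matrix $Q\succ0$. Suppose the training embeddings $\mathbf e^1,\dots,\mathbf e^N$ are fixed and span $\mathbb R^p$, with $N\ge2p$. Fit $\hat A$ by least squares, let $S$ be the unbiased residual covariance, and replace $\bar s$ by $\hat A\mathbf e$. Let
$$\mathrm{lev}(\mathbf e)=\mathbf e^\top\Big(\sum_t\mathbf e^t\mathbf e^{t\top}\Big)^{-1}\mathbf e,$$
which averages $p/N$ over the training set.

**Corollary 2.** At every $\mathbf e$ with $A\mathbf e\ge0$, we have $\mathbb E\,\mathrm{Reg}\le CL^3\big(\rho(H(\mathbf e))+\mathrm{lev}(\mathbf e)\big)$, where $H(\mathbf e)$ is the index of the prior at $\mathbf e$.

Proof: Appendix S2. The conversation thus adds a term that has no factor of $n$ outside the logarithm.

## 6 Scope and Limitations

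(i) The upper and lower bounds differ by logarithmic factors, and the lower bounds say nothing about targets $\varepsilon$ above the stated thresholds. (ii) The revenue guarantees assume that the true prior is normal, although truthfulness does not. We do not treat the log-normal family. (iii) The learner sees complete, truthful bid profiles. (iv) The conversation may move the mean linearly, but it may not move the precision matrix. (v) The results concern the fit (2), and we make no claim about the neural or maximum-likelihood fits of [17].

---

# Supplementary Material

## S1 Revenue stability

### One bidder against a falling bar

**Lemma S1.** Fix $i$ and $s_{-i}$. Let $\tau\ge0$ be a continuous nonincreasing function of $s_i$, and let $\Pi=\mathbb E[\psi_i\mathbf 1\{\psi_i\ge\tau\}\mid s_{-i}]$. Then

(a) $\mathbb E[r_i\mathbf 1\{|\psi_i-\tau|\le\gamma r_i\}\mid s_{-i}]\le4e\gamma\,\Pi$ for $0\le\gamma\le1/2$;

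(b) $\mathbb E[s_i\mathbf 1\{s_i\ge\tau\}\mid s_{-i}]\le(e+1)\Pi$.

*Proof.* Drop the index $i$. Let $f$ and $\bar F$ be the conditional density and survival function, so that $rf=\bar F$. Let $t$ be the unique solution of $\psi(t)=\tau(t)$. Then $\Pi=t\bar F(t)$, and $r(t)\le t$ because $\psi(t)\ge0$. Since $\log\bar F$ is concave with slope $-1/r$,
$$\bar F(u)\le\bar F(t)\,e^{(t-u)/r(t)}\quad\text{for all }u.\tag{3}$$

(a) As $\tau$ is nonincreasing and $r$ is decreasing,
$$|\psi(u)-\tau(u)|\ge|\psi(u)-\psi(t)|=|u-t|+|r(u)-r(t)|.$$
If the left side is at most $\gamma r(u)$, then $r(u)\le2r(t)$, and so $|u-t|\le2\gamma r(t)\le r(t)$. By (3), the integral of $rf=\bar F$ over these $u$ is at most $4\gamma r(t)\cdot e\bar F(t)\le4e\gamma\Pi$.

(b) If $\tau(u)\le u\le t$, then $u\ge\tau(t)=t-r(t)$. So the event lies in $\{s\ge t-r(t)\}$, which has probability at most $e\bar F(t)$ by (3). Also $s\le t+(s-t)^+$, and (3) gives $\mathbb E(s-t)^+\le r(t)\bar F(t)\le\Pi$. ∎

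Let $W=\max_is_i^+$ and $U=W+\max_i\sigma_i$. Apply (b) with $\tau=\max_{j\ne i}\psi_j^+$ and sum over $i$. A highest bidder with positive value clears this bar, and ties among virtual values have probability zero. Hence
$$\mathbb EW\le(e+1)\mathrm{OPT}.\tag{4}$$
Since $\mu_i\ge0$, we have $\sigma_i\le\sqrt{\Sigma_{ii}}\le\sqrt{2\pi}\,\mathbb EW$. The Gaussian Poincaré inequality gives $\operatorname{Var}W\le\max_i\Sigma_{ii}$. Therefore
$$\mathbb EU^2\le C\,\mathrm{OPT}^2.\tag{5}$$

### Proof of Theorem 1

Put $\eta_i=20K^2\delta_i$. Call $i$ *good* if $\eta_i\le1/4$ and *bad* otherwise, and let $G$ and $B$ be the two sets. Write $\hat x_i,\hat p_i$ for the allocation and payment of the plug-in auction, and $\mathrm{Rev}_i=\pi_i\mathrm{OPT}$.

**Step 1 (typical profiles).** For good $i$, let $A_i=\{|\hat m_i-m_i|\le K\delta_i\sigma_i\}$. This event depends only on $s_{-i}$. Let
$$T=\bigcap_{i\in G}\big(A_i\cap\{|z_i|\le K\}\big).$$
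The variable $\hat m_i-m_i$ is normal with second moment at most $\delta_i^2\sigma_i^2$. So $\Pr(T^c)\le4ne^{-(K-1)^2/2}\le4ne^{-K^2/8}$, and (5) gives
$$\mathbb E[U\mathbf 1_{T^c}]\le C\sqrt n\,e^{-K^2/16}\mathrm{OPT}.\tag{6}$$
On $A_i$, for every value of $s_i$,
$$|\hat z_i-z_i|\le2\delta_i(|z_i|+K).\tag{7}$$
If also $|z_i|\le K$, then $|\hat z_i-z_i|\le4K\delta_i\le1$. The bound on $R'/R$ gives
$$|\log(\hat r_i/r_i)|\le2\delta_i+4K\delta_i(K+2)\le9K^2\delta_i .$$
Hence
$$|\hat\psi_i-\psi_i|\le\eta_ir_i\quad\text{on }A_i\cap\{|z_i|\le K\}.\tag{8}$$

**Step 2 (a lower bound on revenue).** Define
$$Y=\begin{cases}\psi_j&\text{if a good bidder }j\text{ wins},\\ \max_{l\ne j}\hat\psi_l^+&\text{if a bad bidder }j\text{ wins},\\ 0&\text{if the slot is unsold.}\end{cases}$$
We claim that
$$\mathrm{Rev}\ge\mathbb E[Y\mathbf 1_T]-C\sqrt n\,e^{-K^2/16}\mathrm{OPT}.\tag{9}$$

A bad winner pays at least $Y$. Indeed, its threshold exceeds its own score at the threshold. That score equals $\max_{l\ne j}\hat\psi_l^+$ evaluated at the threshold, and this maximum can only be lower at the actual bid.

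For a good bidder, (1) gives $\mathbb E\hat p_i\ge\mathbb E[\hat x_i\psi_i\mathbf 1_{A_i}]$. We split this expectation at $z_i=-K$.

*The part $z_i<-K$.* Fix $s_{-i}\in A_i$. Let $\hat t>0$ be bidder $i$'s threshold, and let $\zeta$ and $\hat\zeta$ be the values of $z_i$ and $\hat z_i$ at $s_i=\hat t$. This part vanishes unless $\zeta<-K$. In that case, using $\psi_i\ge-r_i$ and $rf=\bar F\le1$, it is at least $-\sigma_i|\zeta|$.

By (7), $\hat\zeta\le\zeta/2$. Since $\hat\psi_i(\hat t)\ge0$ and $R(z)\ge e^{z^2/2}$ for $z\le0$,
$$\hat t\ge\hat\sigma_iR(\hat\zeta)\ge\tfrac12\sigma_ie^{\zeta^2/8}.$$
The bidder wins with conditional probability at least $1/2$, so
$$\sigma_i|\zeta|\le4|\zeta|e^{-\zeta^2/8}\,\mathbb E[\hat p_i\mid s_{-i}]\le Ce^{-K^2/16}\,\mathbb E[\hat p_i\mid s_{-i}].$$
Summed over $i$, these parts cost at most $Ce^{-K^2/16}\mathrm{OPT}$.

*The part $z_i\ge-K$.* Here a winner has $\psi_i\ge-U$. If $z_i>K$, this holds because $r_i\le\sigma_i$. If $|z_i|\le K$, it holds because (8) gives $r_i\le2\hat r_i\le2s_i$. There is at most one winner, so restricting to $T$ costs at most $\mathbb E[U\mathbf 1_{T^c}]$. With (6), this proves (9).

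**Step 3 (the loss at one profile).** With empty maxima equal to $0$, define
$$\Psi=\max_{j\in G}\psi_j^+,\qquad\beta=\max_{j\in B}s_j^+,\qquad\tau_i=\max_{j\in G\setminus\{i\}}\psi_j^+,\qquad\tau_i'=\max\{\tau_i,\beta\}.$$
We claim that on $T$,
$$\max_j\psi_j^+-Y\le\beta\mathbf 1\{\beta\ge\Psi\}+\sum_{i\in G}\ \sum_{\tau\in\{\tau_i,\tau_i'\}}2\eta_ir_i\mathbf 1\{|\psi_i-\tau|\le2\eta_ir_i\}.\tag{10}$$

Treat "unsold" as a good bidder $0$ with $\psi_0=\hat\psi_0=\eta_0r_0=0$. Let $i\in G\cup\{0\}$ attain $\Psi$, and let $j$ be the winner.

*Suppose $j$ is good.* Since $\max_l\psi_l^+\le\Psi+\beta\mathbf 1\{\beta\ge\Psi\}$, it suffices to bound the gap $\psi_i-\psi_j$, which we may assume is positive. Because $\hat\psi_j\ge\hat\psi_i$, (8) bounds the gap by $2\eta_lr_l$, where $l\in\{i,j\}$ has the larger $\eta_lr_l$. In particular $l\ne0$. If $l=j$, then $\tau_l=\psi_i$. If $l=i$, then $\psi_j\le\tau_l\le\psi_i$. In both cases $|\psi_l-\tau_l|$ is at most the gap, so the term for $(l,\tau_l)$ covers it.

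*Suppose $j$ is bad.* If $\beta\ge\Psi$, the first term suffices because $Y\ge0$. Otherwise $i\ne0$, $\max_l\psi_l^+=\psi_i$, and $Y\ge\hat\psi_i$. The loss is then at most $\eta_ir_i$. Moreover
$$\hat\psi_i\le\hat\psi_j\le\beta\le\tau_i'\le\psi_i,$$
so $|\psi_i-\tau_i'|\le\eta_ir_i$, and the term for $(i,\tau_i')$ covers the loss.

**Step 4 (expectations).** If $\beta\ge\Psi$ and $\beta>0$, the bad bidder $j$ attaining $\beta$ has $s_j\ge\max_{l\ne j}\psi_l^+$. By Lemma S1(b), the first term of (10) has expectation at most $(e+1)\sum_{j\in B}\mathrm{Rev}_j$.

For good $i$, let $\mathrm{Rev}_i^G=\mathbb E[\psi_i\mathbf 1\{\psi_i\ge\tau_i\}]$. Both $\tau_i$ and $\tau_i'\ge\tau_i$ are continuous and nonincreasing in $s_i$. By Lemma S1(a), the two terms for $i$ have total expectation at most $32e\,\eta_i^2\mathrm{Rev}_i^G$.

Now $\mathrm{Rev}_i^G\ge\mathrm{Rev}_i$ and $\sum_{i\in G}\mathrm{Rev}_i^G=\mathbb E\Psi\le\mathrm{OPT}$. Therefore
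$$\sum_{i\in G}\eta_i^2\mathrm{Rev}_i^G\le\sum_{i\in G}\eta_i^2\mathrm{Rev}_i+\sum_{j\in B}\mathrm{Rev}_j\le C\sum_i\mathrm{Rev}_i\min\{1,K^4\delta_i^2\}.$$
Finally, $\mathrm{OPT}\le\mathbb E[\max_j\psi_j^+\mathbf 1_T]+\mathbb E[U\mathbf 1_{T^c}]$. Combining this with (6), (9) and (10) proves the theorem. ∎

### Proof of Corollary 1

(i) Let $y=\sigma_i^2/\hat\sigma_i^2$. By the chain rule, $D$ is at least the expected divergence between the two conditional laws of $s_i$. This equals
$$\tfrac12\big(y-1-\log y+y\,\mathbb E(\hat m_i-m_i)^2/\sigma_i^2\big).$$
Hence $\min\{1,\delta_i^2\}\le CD$. Apply Theorem 1 with $K^2=16\log(n/D)$.

(ii) There is an M-matrix $\hat Q$ with $O(n/\gamma^2)$ nonzero entries and $(1-\gamma)Q\preceq\hat Q\preceq(1+\gamma)Q$. This is [8, Theorem 3.2], which rests on [4]. Then
$$|\hat Q_{ii}/Q_{ii}-1|\le\gamma,\qquad\|(\hat Q-Q)e_i\|_\Sigma\le\gamma\sqrt{Q_{ii}}.$$
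So $\|\hat Qe_i/\hat Q_{ii}-w^i\|_\Sigma\le4\gamma\sigma_i$, and the prior $\mathcal N(\mu,\hat Q^{-1})$ has $\delta_i\le C\gamma$ for all $i$. Apply Theorem 1 with $K^2=16\log(n/\gamma^2)$. ∎

## S2 Estimation error

We use the matrix deviation inequality [14, Theorem 1.4]. Let $X$ be a $\nu\times n$ standard Gaussian matrix, $g\sim\mathcal N(0,I_n)$, and $\mathcal T\subset\mathbb R^n$ bounded. With probability at least $1-e^{-t^2}$,
$$\sup_{x\in\mathcal T}\big|\|Xx\|_2-\sqrt\nu\|x\|_2\big|\le C\Big(\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle+t\sup_{x\in\mathcal T}\|x\|_2\Big).$$

### Proof of Theorem 2

The claim is trivial if $\lambda>1/2$, so assume $\lambda\le1/2$.

**The good event.** The matrix $S$ has the law of $\Sigma^{1/2}X^\top X\Sigma^{1/2}/\nu$ with $\nu=N-1\ge N/2$, and it is independent of $\bar s$. Take $\mathcal T=\{\Sigma^{1/2}w:[w]_\Sigma\le1\}$. This set is the convex hull of $\binom n2$ two-dimensional unit discs. It has radius $1$ and Gaussian width at most $C\sqrt{\log n}$. So with probability at least $1-1/(nN)$,
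$$\big|\|w\|_S-\|w\|_\Sigma\big|\le\lambda[w]_\Sigma\quad\text{for all }w.\tag{11}$$
Applying (11) to vectors with two nonzero entries gives $\tfrac12[w]_\Sigma\le[w]_S\le\tfrac32[w]_\Sigma$ for all $w$.

Each $\hat w$ is a function of $S$. By a normal tail bound and a union bound over the $n$ programs, with probability at least $1-1/N$ they all satisfy
$$|\hat w\cdot(\bar s-\mu)|\le\lambda\|\hat w\|_\Sigma.\tag{12}$$

Assume (11) and (12), and fix $i$. If $\lambda\sqrt{d_i}>1$, then also $\lambda^2n>1$ and there is nothing to prove. So assume $\lambda\sqrt{d_i}\le1$. Write $w=w^i$, $\sigma=\sigma_i$ and $\Delta=\hat w-w$. The vector $w$ is feasible for (2). Also $w^\top\Sigma\Delta=\Delta_i/Q_{ii}=0$, so
$$\|\hat w\|_\Sigma^2=\sigma^2+\|\Delta\|_\Sigma^2.$$

**The bound through $d_i$.** By (11), the optimality of $\hat w$, and Lemma 1,
$$\sigma\le\|\hat w\|_\Sigma\le\|\hat w\|_S+2\lambda[\hat w]_S=\hat\sigma_i\le\|w\|_S+2\lambda[w]_S\le\sigma\big(1+4\lambda\sqrt{d_i}\big).$$
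Hence $\|\Delta\|_\Sigma^2\le24\lambda\sqrt{d_i}\,\sigma^2$ and $(\hat\sigma_i/\sigma-1)^2\le16\lambda^2d_i$. Since
$$\hat m_i-m_i=-\Delta\cdot(s-\mu)+\hat w\cdot(\bar s-\mu),$$
inequality (12) gives
$$\delta_i^2\le\|\Delta\|_\Sigma^2/\sigma^2+25\lambda^2+16\lambda^2d_i\le C\lambda\sqrt{d_i}.\tag{13}$$

**The bound through $n$.** Let $\kappa=\lambda\sqrt n$. We may assume $\kappa\le1/10$. By (11) and Lemma 1, $\|\cdot\|_S$ lies between $1-\kappa$ and $1+\kappa$ times $\|\cdot\|_\Sigma$. So $\Sigma^{-1/2}S\Sigma^{-1/2}$ is within $3\kappa$ of the identity in operator norm, and
$$|w^\top S\Delta|\le3\kappa\sigma\|\Delta\|_\Sigma.$$
Optimality and the triangle inequality give
$$\|\hat w\|_S\le\|w\|_S+2\lambda[\Delta]_S\le\|w\|_S+3\kappa\|\Delta\|_\Sigma.$$
Squaring, we obtain
$$\big((1-\kappa)^2-9\kappa^2\big)\|\Delta\|_\Sigma^2\le6\kappa(2+\kappa)\sigma\|\Delta\|_\Sigma.$$
Thus $\|\Delta\|_\Sigma\le18\kappa\sigma$. The first inequality of (13) and $d_i\le n$ now give $\delta_i^2\le C\lambda^2n$. ∎

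### Proof of Corollary 2

The residual covariance has the same form as above, with $\nu=N-p\ge N/2$, and it is independent of $\hat A$. Given $S$, the variable $\hat w\cdot(\hat A-A)\mathbf e$ is centered normal with variance $\mathrm{lev}(\mathbf e)\|\hat w\|_\Sigma^2$. So (12) holds for $\hat w\cdot(\hat A-A)\mathbf e$ with $2\sqrt{L\,\mathrm{lev}(\mathbf e)}$ in place of $\lambda$. This adds at most $CL\,\mathrm{lev}(\mathbf e)$ to the bound of Theorem 2. The proof of Theorem 3 then applies at $\mathbf e$. ∎

## S3 Lower bounds

### The two families

Take $k\le n/2$ *leaders* and $q=n-k$ *informants*. Set
$$\ell=\log(3k),\qquad a^2=\frac1{64N\ell^2},\qquad v=da^2,$$
where the integer $1\le d\le\min\{N,q\}$ is chosen below. Note that $v\le1/(64\ell^2)$.

Assign $d$ informants to each leader in cyclic order, so that each informant is used at most $\lceil kd/q\rceil$ times. For each assigned pair draw an independent fair bit $\omega_{ij}\in\{0,1\}$, and put $\Theta_{ij}=a\omega_{ij}$. The other entries of the $k\times q$ matrix $\Theta$ are zero. Let $\theta_i$ be its $i$-th row.

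Draw $y\sim\mathcal N(0,\Gamma)$ and, independently, $z\sim\mathcal N(0,I_k)$. Leader $i$ has value $s_i=\theta_i\cdot y+z_i$. Informant $j$ has value $\xi y_j$, where $0<\xi\le1/n$ will be taken small.

- **Family I** has $d=\lfloor\min\{N,q,\sqrt{Nq/k}\}\rfloor$ and $\Gamma=(I-\Theta^\top\Theta)^{-1}$. Bounding the operator norm by the row and column sums gives $\|\Theta\|^2\le a^2d\lceil kd/q\rceil\le2a^2N\le1/4$. The precision matrix of the leaders' values and $y$ is $\begin{pmatrix}I&-\Theta\\-\Theta^\top&I\end{pmatrix}$. This is an M-matrix with spectrum in $[1/2,3/2]$. Rescaling by $\xi$ keeps the signs, so Assumption 1 holds.
- **Family II** has $d=\min\{N,q\}$ and $\Gamma=I$. All its correlations are nonnegative.

In both families $I\preceq\Gamma\preceq2I$. A leader has $\sigma_i=1$, $m_i=\theta_i\cdot y$ and $\operatorname{Var}m_i\le2v$. Its virtual value is
$$\psi_i=m_i+g(z_i),\qquad g(z)=z-R(z),\qquad g'=1+|R'|>1.$$
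Let $V=\mathbb E\max_{i\le k}\psi_i^+$. The auction that ranks only the leaders by $\psi_i$ is truthful, so $\mathrm{OPT}\ge V$. In any truthful auction the informants pay at most $2n\xi$ in expectation.

### The shares are balanced

**Lemma S2.** Every prior in either family has $\mathrm{OPT}\le C\sqrt\ell$ and $H\le C_2/k$, for an absolute constant $C_2\ge1$.

*Proof.* Let $Z=\max_iz_i^+$ and $M=\max_{i\le k}|m_i|$, which are independent. Since $8\ell^2\operatorname{Var}m_i\le1/4$, both $\mathbb Ee^{Z^2/4}$ and $\mathbb Ee^{8\ell^2M^2}$ are at most $\sqrt2k$. Jensen's inequality gives
$$\mathbb Ee^{Z^2/(4\ell)}\le e,\qquad\mathbb Ee^{8\ell M^2}\le e,\qquad\mathbb EZ^2\le4\ell.$$
In particular $\mathrm{OPT}\le\mathbb EZ+\mathbb EM+2n\xi\le C\sqrt\ell$. Jensen's inequality in $y$, followed by (4) for independent standard normal values, gives
$$V\ge\mathbb E\max_ig(z_i)^+\ge\frac{\mathbb EZ}{e+1}\ge c\sqrt\ell.$$

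If leader $i$ has the largest virtual value, then $z_i+2M\ge z_j$ for every leader $j$. Also $\psi_i\le z_i+2M$. Condition on $M$, shift $z_i$ by $2M$, and use the symmetry of $z$. The numerator of $\pi_i$ is at most
$$\mathbb E\big[z_i^+\mathbf 1\{z_i=\max\nolimits_jz_j\}\,e^{2Mz_i-2M^2}\big]\le\frac1k\mathbb E\big[Ze^{2MZ}\big]\le\frac1k\,\mathbb Ee^{8\ell M^2}\;\mathbb E\big[Ze^{Z^2/(8\ell)}\big]\le\frac{C\sqrt\ell}k.$$
The last step is Cauchy–Schwarz. An informant's numerator is at most $\xi\le1/k$, and the denominator is at least $V$. So $H\le\max_i\pi_i\le C_2/k$. ∎

### Every learner misprices the leaders

**Lemma S3.** In either family, the auction of any learner satisfies, on average over $\omega$ and the data,
$$\mathbb E\Big[\max_{i\le k}\psi_i^+-\sum_{i\le k}x_i\psi_i\Big]\ge\frac{cv}{\ell^2}.$$

*Proof.* We count the learner's internal randomness as part of the data.

**Step 1 (one leader at a time).** Let $\tau_i=\max_{j\le k,\,j\ne i}\psi_j^+$, and let $x_i^*$ be the allocation of the leaders-only auction above. Write $\Lambda$ for the quantity in brackets. Put $\psi_0=0$ and $x_0=1-\sum_{i\le k}x_i$, so that
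$$\Lambda=\sum_{j=0}^kx_j\big(\max\nolimits_{i\le k}\psi_i^+-\psi_j\big).$$
Thus $\Lambda$ is at least the sum of $x_j|\psi_j-\tau_j|$ over the leaders with $x_j^*=0$. It is also at least $(1-x_i)(\psi_i-\tau_i)$ for a leader with $x_i^*=1$. Therefore
$$2\Lambda\ge\sum_{i\le k}|x_i-x_i^*|\,|\psi_i-\tau_i|.$$
It suffices to show that each term has expectation at least $cv/(k\ell^2)$.

Fix $i$, and let $\omega_{-i}$ denote the bits of the other leaders. The data, $\omega_{-i}$ and $s_{-i}$ determine $\tau_i$ and the function $u\mapsto x_i(u,s_{-i})$. If the conditional mean is $m$, the correct threshold is $t(m)=m+g^{-1}(\tau_i-m)$. The conditional expectation of the term is then
$$\mathcal L(m)=\int\big|x_i(u,s_{-i})-\mathbf 1\{u\ge t(m)\}\big|\;\big|m+g(u-m)-\tau_i\big|\;\phi(u-m)\,du.$$

**Step 2 (the current bids reveal little).** Let $P^0$ be the law of $s_{-i}$ when row $i$ of $\Theta$ is set to zero, and let $\Gamma_0$ be the corresponding covariance of $y$. In Family II, $P^0$ is the true law of $s_{-i}$. In Family I, the true law has density
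$$\sqrt{1-\theta_i^\top\Gamma_0\theta_i}\;e^{(\theta_i\cdot y)^2/2}\ge\sqrt{1-2v}\ge1/2$$
with respect to $P^0$. Since $\mathcal L\ge0$, we lose at most a factor $2$ by drawing $s_{-i}$ from $P^0$. Then $s_{-i}$ is independent of $\theta_i$ and the data, given $\omega_{-i}$.

Let $\theta_i'$ be an independent draw from the posterior of $\theta_i$ given the data and $\omega_{-i}$. Put $m=\theta_i\cdot y$ and $m'=\theta_i'\cdot y$. Then $\mathbb E\mathcal L(m)=\mathbb E\mathcal L(m')$.

**Step 3 (the data reveal little).** Flipping one bit changes the law of one profile by a symmetrized KL divergence of at most $4a^2$. In Family II the divergence is $a^2$. In Family I, before rescaling by $\xi$, it is $\frac12\operatorname{tr}(E\Sigma'E\Sigma)$. Here $E$ is the difference of the two precision matrices, $\|E\|_F^2=2a^2$, and both covariances have norm at most $2$.

By Pinsker's inequality, the two laws of the data are within total variation $1/2$. So each bit has expected posterior variance at least $1/8$, even given all the other bits. Consequently
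$$\mathbb E\|\theta_i-\theta_i'\|_2^2\ge v/4.\tag{14}$$

**Step 4 (two thresholds cannot both be matched).** Let $b=\ell^{-1/2}\le1$, and define $u_0$ by $1-\Phi(u_0)=1/(10k)$. Then $1\le u_0\le C\sqrt\ell$, $g(u_0)>0$, and $\phi(u_0)\ge1/(10k)$.

Let $\mathcal E$ be the event that $|m|,|m'|\le b$ and that every other leader has $|m_j|\le b$ and $z_j\le u_0$. Given $\omega$, $\theta_i'$ and the data,
$$P^0(\mathcal E)\ge1-\tfrac1{10}-2(k+1)e^{-16\ell}\ge\tfrac34 .$$

On $\mathcal E$ we have $0\le\tau_i\le g(u_0)+b$. Since $g(0)<-1$ and $g'>1$, every $\tilde m\in[-b,b]$ has $\tilde z=g^{-1}(\tau_i-\tilde m)\in[0,u_0+2b]$. The integral formula for $R$ gives $c/(1+\tilde z)^2\le|R'(\tilde z)|\le1$. Hence
$$t'(\tilde m)=\frac{|R'(\tilde z)|}{1+|R'(\tilde z)|}\ge\frac c\ell,\qquad\text{and so}\qquad|t(m)-t(m')|\ge\frac{c\,|m-m'|}\ell.$$

Consider $u$ between $t(m)$ and $t(m')$. The integrands of $\mathcal L(m)$ and $\mathcal L(m')$ have three properties there.

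- Their first factors sum to $1$.
- Their second factors are at least $|u-t(m)|$ and $|u-t(m')|$, respectively.
- Their third factors are at least $\phi(u_0+4b)\ge c/k$, because $u-m$ and $u-m'$ lie in $[-2b,u_0+4b]$ and $bu_0\le C$.

Therefore, on $\mathcal E$,
$$\mathcal L(m)+\mathcal L(m')\ge\frac ck\big(t(m)-t(m')\big)^2\ge\frac{c\,(m-m')^2}{k\ell^2}.$$

Given $\omega$, $\theta_i'$ and the data, $m-m'$ is centered normal with variance at least $\|\theta_i-\theta_i'\|_2^2$. Its absolute value exceeds half its standard deviation with probability above $1/2$. Since $P^0(\mathcal E)\ge3/4$, (14) gives $\mathbb E[(m-m')^2\mathbf 1_{\mathcal E}]\ge v/64$. This proves the required bound for leader $i$. ∎

### Proofs of Theorems 4 and 5

By (1) and Lemma S3, the average of $\mathrm{OPT}-\mathrm{Rev}$ is at least $cv/\ell^2-2n\xi$. Choose $\xi$ so that the second term is at most half of the first. By Lemma S2, some prior in the family has
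$$\mathbb E\,\mathrm{Reg}\ge\frac{cv}{\ell^{5/2}}\ge\frac c{\ell^5}\cdot\frac dN .$$

For Theorem 4, use Family I with $k=\lceil C_2/h\rceil$, and set $C_0=4C_2$. Then $k\le n/2$, $H\le h$ and $\ell\le C\log(2/h)$. Since $q\ge n/2$ and $k\le2C_2/h$, we have $d/N\ge c\rho(h)$.

For Theorem 5, use Family II with $k=\lfloor n/2\rfloor$. Then $H\le C/n$, $\ell\le\log(2n)$ and $d/N\ge\frac12\min\{1,n/N\}$. ∎
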